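# On Exact Recall in Tensor-Power Recurrent Models of Real Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor-power (TP) recurrent model of Qiu et al. (2021) has a degree $p$ that may be any real number and is learned from data. We ask which degrees $p>0$ let the model return a past input without error. The answer is arithmetic: on bounded inputs, and with any width and rank allowed, lag $k$ can be recalled if and only if $p^k$ is an integer. Thus degree $\sqrt2$ recalls exactly the even lags, while degree $3/2$ and the golden ratio recall none. More generally, we determine all polynomials in past inputs that the model computes. They are described by the same condition together with a Kraft inequality. We also settle the recall problem for polynomial readouts and for unbounded inputs. The main tool is a theorem on the algebraic independence of deep units with irrational powers, valid at every width and for all weights.

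## 1 Introduction

A recurrent neural network (RNN) must carry information from one time-step to the next. In a TP recurrent model, the transition that does this is a polynomial of degree $p$. Qiu et al. (2021) studied how $p$ affects memory and stability, and suggested that a good balance might lie between the integers. They decomposed the weight tensor, replaced the power $s^p$ by $\operatorname{sgn}(s)|s|^p$, and trained the real number $p$ along with the weights.

A linear recurrence can simply copy a stored number forward. In the real-degree model, a stored number passes through the power function at every step, and the distortion has to be cancelled by other units. This raises two questions. *At which degrees can the model still return a past input exactly? Which polynomials in the past inputs can it compute?*

We answer both for all $p>0$, with no restriction on width, rank or weights. Lag $k$ can be recovered by a polynomial readout if and only if $p^k\in\mathbb Q$ (*Thm. 1*), and by an affine readout if and only if $p^k\in\mathbb Z$. The latter is a special case of a classification of all computable polynomials (*Thm. 2*). Unbounded inputs add a parity condition (*Thm. 3*), which identifies the autoregressions that the model predicts exactly. At the remaining degrees, a model of fixed size can approach exact recall only with diverging parameters (*Cor. 2*).

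### 1.1 Related works

**Memory of RNNs.** Zhao et al. (2020) and Qiu et al. (2021) measure memory by the decay of autocovariances. We use the other common test, reconstruction of delayed inputs (Jaeger, 2002) and of polynomials in them (Dambre et al., 2012). Lizaire et al. (2026) determine the largest lag that a linear RNN of given width and depth can copy. Their obstruction is the size of the network, whereas ours holds at every size.

**Exact representation with power activations.** Networks with integer powers represent polynomials by polarization (Kileel et al., 2019; Li et al., 2020). Our constructions combine this device with the packing argument behind the inequality of Kraft (1949). The closest negative result we know is Theorem F.1 of Doron-Arad and Mossel (2026). It excludes a family of one-layer formulas for multiplication when the exponent is a non-integer rational. We treat all depths, weights and positive exponents, and find that depth changes the answer.

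**Independence of units.** Powers of pairwise non-proportional polynomials are linearly independent once the integer exponent is large compared with their number (Newman and Slater, 1979). This underlies identifiability results for polynomial networks (Finkel et al., 2024; Kohn et al., 2026). For sigmoidal networks, see Fefferman (1994) and Vlačić and Bölcskei (2019), who use analytic continuation. Our Lemma 2 gives *algebraic* independence, with no threshold depending on width. It starts from the theorem of Ax (1971). Applying that theorem to power functions is an established technique (Zilber, 2003; Bays et al., 2010). The additional work here is to control the sums formed between successive powers.

*All proofs are in the supplementary material that follows the references.*

## 2 Preliminaries

**Notation.** Throughout, $p>0$ and $\phi_p(s)=\operatorname{sgn}(s)|s|^p$, applied entrywise to vectors. Note that $\phi_p\circ\phi_q=\phi_{pq}$ and $\phi_p(ab)=\phi_p(a)\phi_p(b)$. All intervals have nonempty interior.

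### 2.1 TP recurrent model of real degree

We take the model of Qiu et al. (2021, Sec. 4.1) with a scalar input and an affine readout:

$$
\mathbf h^{(t)}=\sum_{r=1}^R\phi_p\big(\mathbf W_r\mathbf h^{(t-1)}+\mathbf w_r x^{(t)}\big)+\mathbf b,\qquad 
\hat y^{(t)}=\langle\mathbf c,\mathbf h^{(t)}\rangle+c_0. \tag{1}
$$

Here $\mathbf h^{(t)}\in\mathbb R^m$, $m$ is the width, $R$ is the rank, and $\mathbf h^{(0)}$ is a parameter. At time $t$, the input at *lag* $k\ge1$ is $x_k=x^{(t-k+1)}$. In forecasting one has $x^{(t)}=y^{(t-1)}$, so that $x_k=y^{(t-k)}$.

**Definition 1 (exact recall).** The model *computes* $f(x_1,\dots,x_H)$ on an interval $I$ if there is $t_0\ge H$ such that $\hat y^{(t)}=f(x_1,\dots,x_H)$ for all $t\ge t_0$ and all input sequences in $I$. It *recalls lag $k$* if it computes $x_k$.

**Example.** Let $p=\sqrt2$ and $I=[-1,1]$. A coordinate with zero weights and bias $1$ supplies constants. Put $u_\pm^{(t)}=\phi_p(2\pm x^{(t)})$ and $v_\pm^{(t)}=\phi_p(u_\pm^{(t-1)})$. Then $v_\pm^{(t)}=(2\pm x_2)^2$, and $(v_+^{(t)}-v_-^{(t)})/8=x_2$.

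### 2.2 Units of depth $k$

Consider holomorphic functions of $x$ on a disc. For a zero-free function $L$, fix a logarithm and put $L^\gamma=\exp(\gamma\log L)$. Another choice of logarithm changes this by a constant factor.

Let $V_0=\operatorname{span}_{\mathbb C}\{1,x\}$. A *unit of depth $k$* is a function $L^p$ whose *argument* $L\in V_{k-1}$ is zero-free. Let $V_k$ be the span of $1$ and the units of depth $k$.

**Lemma 1 (A lag is a depth).** *Fix $t\ge k$ and all inputs except $x_k=x$. Every interval contains a subinterval on which $\hat y^{(t)}$ and the coordinates of $\mathbf h^{(t)}$ agree with elements of $V_k$, for a disc around that subinterval.*

## 3 Exact memory of the TP recurrent model

Recall can fail for two reasons. If $p^k$ is irrational, the input is transcendental over the state. If $p^k$ is a non-integer rational, its denominator survives in the expansion of the state at infinity.

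### 3.1 Perspective from transcendence

**Lemma 2 (Irrational powers give independent units).** *Suppose $p^j\notin\mathbb Q$ for $1\le j<k$. Let $g_1,\dots,g_n$ be nonconstant, pairwise non-proportional units of depth $k$. If $p^k\in\mathbb Q$, suppose also that none is proportional to a function $(x+a)^{p^k}$. Then $x,g_1,\dots,g_n$ are algebraically independent over $\mathbb C$.*

Units of different depths can be dependent. For the golden ratio, for example, $(x^p)^p=x\cdot x^p$. The lemma says that such coincidences never produce a relation within one depth.

If an earlier power $p^d$ is rational, relations within one depth do occur, as in the example above. In that case we show that depths in different classes modulo $d$ generate independent fields. The two cases together give the following.

**Lemma 3.** *If $p^k\notin\mathbb Q$, then $x$ is transcendental over the field generated by $\mathbb C$ and any finitely many elements of $V_k$.*

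**Theorem 1 (Polynomial readouts need a rational power).** *Let $I$ be bounded, and allow $\hat y^{(t)}$ to be any fixed polynomial in $\mathbf h^{(t)}$. Some model of degree $p$ recalls lag $k$ on $I$ if and only if $p^k\in\mathbb Q$.*

### 3.2 Perspective from growth at infinity

From now on the readout is affine, as in (1).

**Lemma 4 (Denominators do not cancel).** *If $p^k\in\mathbb Q\setminus\mathbb Z$, then $V_k$ contains no nonconstant polynomial.*

The proof continues the network analytically to infinity and measures the exponents of its expansion with a non-archimedean absolute value. Measuring the same exponents by their ordinary size limits the products that the model can form. These turn out to be the only restrictions.

**Theorem 2 (Exact recall needs an integer power).** *Let $I$ be bounded. A polynomial $f(x_1,\dots,x_H)$ is computed on $I$ by some model of degree $p$ if and only if every monomial $\prod_kx_k^{a_k}$ occurring in $f$ satisfies*

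$$
\text{(i)}\quad p^k\in\mathbb Z\ \text{ whenever }a_k>0,
\qquad\qquad
\text{(ii)}\quad \sum_k a_k\,p^{-k}\le1.
$$

*In particular, lag $k$ can be recalled if and only if $p^k\in\mathbb Z$. Rank $R=1$ always suffices. The conditions remain necessary if $\hat y^{(t)}=f$ is required only at one time $t\ge H$ and on a nonempty open set of input sequences.*

For integer $p\ge2$, condition (ii) is Kraft's inequality for a $p$-ary prefix code with $a_k$ words of length $k$. Thus degree $2$ computes $x_1x_2x_3^2$ but not $x_1^2x_2$. Degree $\sqrt2$ computes $x_2x_4^2$, but no polynomial involving an odd lag.

### 3.3 Discussion

The degrees that recall at least one lag are the numbers $N^{1/d}$ with $N,d$ positive integers. They form a countable dense subset of $[1,\infty)$. For a fixed task, the admissible degrees are discrete: a nonconstant linear filter whose active lags have greatest common divisor $g$ is computable exactly when $p^g\in\mathbb Z$. In particular, two consecutive active lags force $p$ to be an integer.

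## 4 Consequences for degree learning

### 4.1 Unbounded inputs and autoregressions

In the stochastic setting of Qiu et al. (2021), the noise has an everywhere positive density. Inputs are then unbounded, and the sign in $\phi_p$ matters.

**Theorem 3 (Even powers lose their first lag).** *Some model of degree $p$ recalls lag $k$ on $\mathbb R$ if and only if either $p^k$ is an odd integer, or $p^k$ is an even integer and $p^j\in\mathbb Z$ for some $1\le j<k$.*

**Corollary 1.** *Let $y^{(t)}=\sum_{k=1}^H\theta_ky^{(t-k)}+\varepsilon^{(t)}$ for $t\ge0$, where $\varepsilon^{(t)}$ is independent of the past and has an everywhere positive density. Set $x^{(t)}=y^{(t-1)}$. Some model of degree $p$ outputs $\sum_k\theta_ky^{(t-k)}$ almost surely for all large $t$ if and only if every $k$ with $\theta_k\ne0$ satisfies the condition of Thm. 3.*

The table lists the recallable lags for several degrees.

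| Degree $p$ | Polynomial readout, bounded input | Affine readout, bounded input | Affine readout, input in $\mathbb R$ |
|---|---|---|---|
| $1$ or $3$ | all | all | all |
| $2$ | all | all | $2,3,4,\dots$ |
| $\sqrt3$ | even | even | even |
| $\sqrt2$ | even | even | $4,6,8,\dots$ |
| $1/2$ or $3/2$ | all | none | none |
| $\sqrt{3/2}$ | even | none | none |
| $(1+\sqrt5)/2$ or $\pi$ | none | none | none |

### 4.2 The cost of approximate recall

Fix $I=[-1,1]$, a time $t\ge k$, a rank $R$ and a width $m\ge k+1$. Let $\eta(M)$ be the least worst-case error $\sup|\hat y^{(t)}-x_k|$ among models of degree $p$ whose other parameters lie in $[-M,M]$.

**Corollary 2 (Other degrees need diverging parameters).** *If $p^k\notin\mathbb Z$, there are $C,\kappa>0$ such that $M^{-\kappa}\le\eta(M)\le C/M$ for all large $M$.*

At these degrees the infimum of the error is zero, but it is not attained at any width. Unattained infima are known for other networks and targets (Petersen et al., 2021; Gallon et al., 2022). Here they occur for a pure delay, and an arithmetic condition decides when.

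## 5 Discussion and concluding remarks

We have classified the polynomial filters that a TP recurrent model of positive real degree computes on bounded inputs, and the finite linear filters that it computes on all of $\mathbb R$. Although the degree varies continuously, exact memory occurs only at roots of integers.

These results concern exact computation. Approximate recall on bounded inputs is possible at every degree, and we do not determine the exponent $\kappa$ in Cor. 2. We also make no claim about the decay of autocovariances. Two variants used by Qiu et al. (2021) remain open: a degree produced by a sub-network, and a transition that reads several past states. The second mixes units of different depths, so that identities such as $x^p+x^{p^2}=x^p(1+x)$ for the golden ratio become available.

## References

- Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268.
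- Bays, M., Kirby, J., and Wilkie, A. J. (2010). A Schanuel property for exponentially transcendental powers. *Bulletin of the London Mathematical Society*, 42.
- Dambre, J., Verstraeten, D., Schrauwen, B., and Massar, S. (2012). Information processing capacity of dynamical systems. *Scientific Reports*, 2:514.
- Doron-Arad, I. and Mossel, E. (2026). Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017.
- Engler, A. J. and Prestel, A. (2005). *Valued Fields*. Springer.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10.
- Finkel, B., Rodriguez, J. I., Wu, C., and Yahl, T. (2024). Activation degree thresholds and expressiveness of polynomial neural networks. arXiv:2408.04569.
- Gallon, D., Jentzen, A., and Lindner, F. (2022). Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641.
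- Jaeger, H. (2002). Short term memory in echo state networks. GMD Report 152.
- Kileel, J., Trager, M., and Bruna, J. (2019). On the expressive power of deep polynomial neural networks. arXiv:1905.12207.
- Kohn, K., Marchetti, G. L., Massarenti, A., and Mella, M. (2026). Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113.
- Kraft, L. G. (1949). *A device for quantizing, grouping, and coding amplitude-modulated pulses*. Master's thesis, MIT.
- Li, B., Tang, S., and Yu, H. (2020). Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. *Communications in Computational Physics*, 27.
- Lizaire, M., Rizvi-Martel, M., Dupuis, É., and Rabusseau, G. (2026). On the role of depth in the expressivity of RNNs. arXiv:2604.02201.
- Miller, C. (1994). Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, 68:79–94.
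- Newman, D. J. and Slater, M. (1979). Waring's problem for the ring of polynomials. *Journal of Number Theory*, 11.
- Petersen, P., Raslan, M., and Voigtlaender, F. (2021). Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics*, 21.
- Qiu, H., Li, C., Weng, Y., Sun, Z., He, X., and Zhao, Q. (2021). On the memory mechanism of tensor-power recurrent models. In *AISTATS*.
- Vlačić, V. and Bölcskei, H. (2019). Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994.
- Zhao, J., Huang, F., Lv, J., Duan, Y., Qin, Z., Li, G., and Tian, G. (2020). Do RNN and LSTM have long memory? arXiv:2006.03860.
- Zilber, B. (2003). Raising to powers in algebraically closed fields. *Journal of Mathematical Logic*, 3.

# Supplementary material

## A Independence of units

**Proof of Lemma 1.** The state $\mathbf h^{(t-k)}$ does not depend on $x$, so the pre-activations at time $t-k+1$ lie in $V_0$. Suppose the pre-activations at some time lie in $V_{j-1}$. Shrink the interval and the disc until each is either identically zero or zero-free. For such a function $L$, the function $\phi_p(L)$ is zero or a constant multiple of $L^p$ on the interval. Hence the new state, and every affine function of it, lies in $V_j$. Repeat up to $j=k$. ∎

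Each argument below takes logarithms of finitely many nonzero functions. We pass to a smaller disc whenever this is needed to make them zero-free. By the identity theorem, doing so preserves both algebraic relations and their absence.

We use the following case of Theorem 3 of Ax (1971).

> If $f_1,\dots,f_n$ ($n\ge1$) are holomorphic on a disc and no nontrivial $\mathbb Q$-linear combination of them is constant, then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

We also use two standard facts about valuations (Engler and Prestel, 2005). First, a valuation extends to any algebraic extension. Second, a valuation $v$ on $K$ has a *Gauss extension* to a purely transcendental extension $K(z_\beta)_\beta$. In it, $v(z_\beta)=0$, and the residues of the $z_\beta$ are algebraically independent over the residue field of $K$.

### A.1 Free lists

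Put $E=\mathbb Q(p)$. For a list $P_1,\dots,P_s$ of zero-free functions, let $K_i$ be the field of meromorphic functions on the disc that are algebraic over
$$\mathbb C\big(x,\ P_j^\gamma: j\le i,\ \gamma\in E\big).$$
Call the list *free* if $P_i\in K_{i-1}$ for every $i$, and no nontrivial $E$-linear combination of the $\log P_i$ is constant.

A *power product* is a function $c\prod_iP_i^{\gamma_i}$ with $c\in\mathbb C\setminus\{0\}$ and $\gamma_i\in E$. For a free list its exponents are unique. A zero-free $Q\in K_s$ that is not a power product can be appended, and the list stays free.

**Lemma 5.** *For each member $P_i$ of a free list, choose a $\mathbb Q$-basis $\{1\}\sqcup B_i$ of $E$. Then $K_i$ is algebraic over $K_{i-1}(P_i^\beta:\beta\in B_i)$. Moreover, the functions $x$ and $P_i^\beta$ ($i\le s$, $\beta\in B_i$) are algebraically independent over $\mathbb C$.*

*Proof.* For $\gamma\in E$, a positive integer power of $P_i^\gamma$ is a Laurent monomial in $P_i\in K_{i-1}$ and the $P_i^\beta$. This proves the first claim.

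Consequently, for all sufficiently large finite sets $B_i'\subseteq B_i$, every $P_j$ is algebraic over $\mathbb C(x,P_i^\beta:i\le s,\ \beta\in B_i')$. By freeness, Ax's theorem applies to the $n=s+\sum_i|B_i'|$ functions $\log P_i$ and $\beta\log P_i$. These functions and their exponentials are algebraic over the field generated by the $n+1$ functions $x$, $\log P_i$ and $P_i^\beta$ ($\beta\in B_i'$). Those $n+1$ functions must therefore be algebraically independent. ∎

### A.2 Proof of Lemma 2

We build a free list whose members have *levels* $\lambda_i\in\{0,\dots,k-1\}$. A *term of level $\lambda$* is either a nonzero constant, with *index* $0$, or a function $cP_j^{p^{\lambda-\lambda_j}}$ with $c\ne0$ and $\lambda_j<\lambda$, with index $j$.

Members of level $0$ will have the form $x+a$. Every other member will have the form

$$
P_i=A_i+P_{\tau(i)}^{\alpha_i},\qquad \alpha_i=p^{\lambda_i-\lambda_{\tau(i)}},\qquad \tau(i)<i,\quad\lambda_{\tau(i)}<\lambda_i. \tag{2}
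$$

Here $A_i\in K_{\tau(i)-1}$, and $A_i$ is either a term of level $\lambda_i$ with index below $\tau(i)$, or a nonzero multiple of an earlier member of level $\lambda_i$. In both cases $A_i$ is a power product of earlier members in which $P_{\tau(i)}$ has exponent zero. By hypothesis, $\alpha_i$ is irrational.

**Claim.** *Given such a free list $P_1,\dots,P_s$, let $Q=A+P_\mu^\alpha$ be a further expression of the form (2), of level $\lambda\le k-1$. Then $Q\ne0$, and either $Q$ equals a member of level $\lambda$ or $Q$ is not a power product.*

*Step 1: a valuation with $v(Q)>0$.* Choose the bases in Lemma 5 so that $\alpha\in B_\mu$, and write $z_\beta=P_\mu^\beta$. The $z_\beta$ are algebraically independent over $K_{\mu-1}$. Thus $Q=z_\alpha+A$ is a nonzero irreducible polynomial in them.

On $K_{\mu-1}(z_\beta)_\beta$, let $v$ be the order of divisibility by $Q$. It vanishes on the nonzero elements of $K_{\mu-1}$. Since $A\ne0$, it also vanishes on every $z_\beta$. Writing bars for residues, we have $\bar z_\alpha=-A$, and the other $\bar z_\beta$ are algebraically independent over $K_{\mu-1}$.

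Extend $v$ to $K_\mu$. For $i=\mu+1,\dots,s$ in turn, take the Gauss extension to $K_{i-1}(P_i^\beta:\beta\in B_i)$, and then extend to $K_i$.

*Step 2: the values of the members.* Suppose $Q$ is not a member of level $\lambda$. We show by induction on $i$ that $v(P_i)=0$. By construction, this gives $v(P_i^\gamma)=0$ for all $\gamma\in E$.

If $\lambda_i=0$ or $\tau(i)<\mu$, then $P_i\in K_{\mu-1}$ and we are done. So let $\tau=\tau(i)\ge\mu$. By induction both summands in (2) have value zero, and hence $v(P_i)\ge0$.

Suppose $v(P_i)>0$. Write $D\alpha_i=n_0+\sum_{\beta\in B_\tau}n_\beta\beta$ with integers $D\ge1$, $n_0$ and $n_\beta$. Some $n_\beta$ is nonzero, because $\alpha_i$ is irrational. Taking residues in (2) and raising to the power $D$ gives

$$
\prod_{\beta\in B_\tau}\Big(\overline{P_\tau^\beta}\Big)^{n_\beta}=\overline{(-A_i)^D\,P_\tau^{-n_0}}. \tag{3}
$$

The right side lies in the residue field of $K_{\tau-1}$. For $\tau>\mu$, this contradicts the independence of the residues in the Gauss extension.

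For $\tau=\mu$, equation (3) forces $n_\beta=0$ for $\beta\neq\alpha$. It then becomes the identity
$$(-A)^{n_\alpha}=(-A_i)^DP_\mu^{-n_0}$$
in $K_{\mu-1}$. Both sides are power products, and comparing the exponents of $P_\mu$ gives $n_0=0$. Hence $\alpha_i/\alpha=p^{\lambda_i-\lambda}$ is rational. Since $|\lambda_i-\lambda|<k$, we get $\lambda_i=\lambda$ and $\alpha_i=\alpha$. Now $P_i-Q=A_i-A$ lies in $K_{\mu-1}$ and has positive value, so it is zero. Thus $Q=P_i$ is a member of level $\lambda$, a contradiction.

It follows that $v$ vanishes on all power products, whereas $v(Q)>0$. The Claim is proved.

*Building the list.* Fix expressions for $g_1,\dots,g_n$, and consider only the finitely many units and arguments occurring in them. Start with the distinct functions $x+a$ that are proportional to arguments in $V_0$. This list is free, because the functions $1/(x+a)$ are linearly independent. Every unit of depth $1$ is a term of level $1$.

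Suppose every unit of depth $\lambda\le k-1$ is a term of level $\lambda$. An argument in $V_\lambda$ is then a sum of terms with distinct indices. Add these terms in increasing order of index. Each partial sum of at least two terms, divided by the coefficient of its last term, has the form (2). By the Claim, it is already a member of level $\lambda$ or can be appended as one.

So every argument in $V_\lambda$ is a term of level $\lambda$ or a multiple of a member of level $\lambda$. Therefore every unit of depth $\lambda+1$ is a term of level $\lambda+1$.

In the end each $g_i$ is a multiple of some $P_j^{p^{k-\lambda_j}}$, with distinct $j$ for distinct $i$. The exponent could be rational only if $\lambda_j=0$ and $p^k\in\mathbb Q$, and this case is excluded. Choose each $B_j$ to contain the corresponding exponent and apply Lemma 5. ∎

### A.3 Proof of Lemma 3

If $p^j\notin\mathbb Q$ for all $1\le j<k$, apply Lemma 2. Otherwise, let $d\ge1$ be least with $p^d\in\mathbb Q$. Then $d\nmid k$, so $d\ge2$.

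The polynomial $X^d-p^d$ is irreducible over $\mathbb Q$, since a monic factor of degree $0<e<d$ would have a constant term of modulus $p^e$. Thus $1,p,\dots,p^{d-1}$ is a basis of $E$.

Consider a free list whose members have *colours* $\nu_i\in\mathbb Z/d$. For $\nu\in\mathbb Z/d$, let $Z_\nu$ consist of the functions $P_i^{p^a}$ with $1\le a<d$ and $\nu_i+a=\nu$, together with $x$ if $\nu=0$. Let $F_\nu$ be the field of meromorphic functions algebraic over $\mathbb C(Z_\nu)$.

By Lemma 5, the sets $Z_\nu$ partition an algebraically independent set. So an element of $F_\nu$ that is algebraic over the field generated by the other sets $Z_{\nu'}$ is constant.

We start with the empty list and maintain the property $P_i\in F_{\nu_i}$. It implies

$$
P_i^{\,cp^a}\in F_{\nu_i+a}\qquad(c\in\mathbb Q,\ a=0,1,2,\dots). \tag{4}
$$

Let $L\in F_\nu$ be zero-free. We show that $L^p\in F_{\nu+1}$, after extending the list if necessary.

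If $L$ is not a power product, append it with colour $\nu$. Then $L^p\in Z_{\nu+1}$.

If $L$ is a power product, expand its exponents in the basis $1,p,\dots,p^{d-1}$. This gives $L=c\prod_{\nu'}\Pi_{\nu'}$, where $\Pi_{\nu'}\in F_{\nu'}$ collects the factors of the form (4) with $\nu_i+a=\nu'$. The quotient $L/\Pi_\nu$ lies in $F_\nu$ and is algebraic over the field generated by the other sets, so it is constant. Hence $L^p$ is a multiple of $\Pi_\nu^p$, which lies in $F_{\nu+1}$ by (4).

Extending the list only enlarges the fields $F_\nu$. By induction on depth, the given elements of $V_k$ therefore lie in $F_{k\bmod d}$ for a suitable list. Since $x\in Z_0$ and $d\nmid k$, the function $x$ is transcendental over that field. ∎

## B Expansions at infinity

Call a series $\sum_ec_eu^e$ with real exponents *admissible* if it converges absolutely for large real $u$ and has only finitely many exponents above any given number.

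A nonzero admissible series can be written as $cu^e(1+w)$. Here $w$ has negative exponents, and the sum of the moduli of its terms tends to zero as $u\to\infty$. Hence its sum has no large real zeros, and an admissible series is determined by its sum. The binomial series shows that $u^{pe}(1+w)^p$ is again admissible.

**Lemma 6.** *Let $g_1,\dots,g_n$ be holomorphic on a disc in the half-plane $\operatorname{Re}u>0$. Suppose each $g_i$ is a real power of $u$, a linear combination of earlier functions, or $g_j^p$ for an earlier zero-free $g_j$. Then all the $g_i$ continue analytically along a common path in the half-plane that eventually follows the real axis to $+\infty$. For large $u$ on this path, they are sums of admissible series.*

*Proof.* We use induction on $n$, with piecewise linear paths. Only the case $g_n=g_j^p$ needs an argument. The continuation of $g_j$ is not identically zero, so its series $cu^e(1+w)$ is nonzero and it has finitely many zeros on the path. Avoid these zeros by small detours, which do not alter the earlier continuations. Then $g_j^p$ continues along the new path. For large $u$ it is a constant multiple of $u^{pe}(1+w)^p$. ∎

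**Proof of Lemma 4.** Translate the variable so that Lemma 6 applies. Let $q$ be a prime dividing the denominator of $p^k$, and extend the $q$-adic absolute value to the number field $E$. Then $\rho=|p|_q>1$.

Fix an element of $V_k$ and an expression for it. We claim that, for each function in $V_j$ occurring in this expression, every exponent $e$ of its series satisfies

$$
e\in E,\qquad |e|_q\le\rho^j,\qquad\text{and}\qquad |e|_q=\rho^j\ \text{ if }e>0. \tag{5}
$$

For $j=0$ the exponents are among $0$ and $1$, so (5) holds. Property (5) holds for constants and is preserved by linear combinations. It remains to pass from $L=cu^e(1+w)\in V_j$ to $L^p$.

The exponents of $L^p$ have the form $pe+\delta$, where $\delta\le0$ is a sum of differences of exponents of $L$. By the ultrametric inequality, $|\delta|_q\le\rho^j$ and $|pe+\delta|_q\le\rho^{j+1}$. If $pe+\delta>0$, then $e>0$, so $|pe|_q=\rho^{j+1}>|\delta|_q$. Hence $|pe+\delta|_q=\rho^{j+1}$, which proves (5).

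A nonconstant polynomial continues to itself and has a positive integer exponent $e$. For this exponent $|e|_q\le1<\rho^k$, contradicting (5). ∎

## C Proofs of the theorems

### C.1 Proof of Theorem 1

Necessity follows from Lemmas 1 and 3. For sufficiency, let $p^k=a/b$ with positive integers $a,b$. For large $c$, a chain of $k$ coordinates, as in the example of Sec. 2.1, produces $(x_k+c)^{a/b}$. Use $a+1$ distinct values of $c$. The $b$-th powers $(x_k+c)^a$ span the polynomials in $x_k$ of degree at most $a$, which include $x_k$. ∎

### C.2 Building blocks

Suppose some positive power of $p$ is an integer. Let $d\ge1$ be least such that $N=p^d\in\mathbb Z$. Since $p$ is an algebraic integer, any $p^j$ with $j\ge1$ that is rational is an integer. Hence $p,\dots,p^{d-1}$ are irrational, and $p^k\in\mathbb Z$ if and only if $d\mid k$.

Let $\mathcal A$ be the set of functions computed on $I$ by rank-one models of degree $p$. It contains the constants, and it is a vector space because models can run in parallel. Let $S$ be the substitution $x_k\mapsto x_{k+d}$.

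**Lemma 7.** *If $u\in\mathbb Rx_d+S\mathcal A$, then $\phi_N(u)\in\mathcal A$. Further, let $U$ be a finite-dimensional subspace of $\mathbb Rx_d+S\mathcal A$. Suppose that $N$ is odd, or that $U$ has a nonempty open subset consisting of nonnegative functions. Then every product of $N$ elements of $U$ lies in $\mathcal A$.*

*Proof.* Let $u=ax_d+Sg$, and take a model whose output $\hat y$ computes $g$. Add a constant coordinate and $d$ coordinates
$$
z_1^{(t)}=\phi_p\big(ax^{(t)}+\hat y^{(t-1)}\big),\qquad z_{i+1}^{(t)}=\phi_p\big(z_i^{(t-1)}\big).
$$
Then $z_d^{(t)}=\phi_N(u)$ for large $t$.

Under either hypothesis, $\phi_N(u)=u^N$ on a nonempty open subset of $U$. The polynomial map $u\mapsto u^N\bmod\mathcal A$ therefore vanishes on all of $U$. So does its polarization $(u_1,\dots,u_N)\mapsto u_1\cdots u_N\bmod\mathcal A$. ∎

### C.3 Proof of Theorem 2

*Sufficiency.* It is enough to treat one nonconstant monomial, which we do by induction on its largest lag. By (i), its lags are multiples of $d$. Give each factor $x_{jd}$ the size $N^{1-j}$. By (ii), the total size is at most $N$.

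Place the factors, in decreasing order of size, into $N$ bins of capacity $1$. When a factor arrives, the capacity and all current loads are multiples of its size, and not all bins are full. So the factor fits.

The product of the factors in a bin is $1$, or $x_d$, or $Sg$ for a monomial $g$ that satisfies (i) and (ii) and has a smaller largest lag. By induction $g\in\mathcal A$. Let $U$ be spanned by these $N$ products and $1$. Since $I$ is bounded, all elements of $U$ near $1$ are positive. Lemma 7 shows that the monomial lies in $\mathcal A$.

*Necessity of (i).* Assume $\hat y^{(t)}=f$ on an open box of input sequences. If $f$ involves $x_k$, fix the other inputs in the box so that $f$ is nonconstant in $x_k$. By Lemma 1, $V_k$ contains a nonconstant polynomial. The variable $x$ is algebraic over the field that this polynomial generates. Lemma 3 gives $p^k\in\mathbb Q$, and Lemma 4 gives $p^k\in\mathbb Z$.

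*Necessity of (ii).* We may assume $f\neq0$. Let $\omega$ be the largest value of $\sum_ka_kp^{-k}$ among the monomials of $f$, and let $f_\omega$ be the part of $f$ attaining it. Fix the inputs older than lag $H$. Choose $\xi$ in the box with $f_\omega(\xi)\ne0$, and substitute
$$x_k=\xi_k\,u^{p^{-k}}\qquad(1\le k\le H).$$

As in Lemma 1, there is an interval of values of $u$ near $1$ on which each pre-activation is analytic and is either zero or zero-free. Continue all these functions to infinity by Lemma 6.

On every branch $|L^p|=|L|^p$. Downward induction from $k=H$ to $k=0$ therefore shows that the continuation of $\mathbf h^{(t-k)}$ is $O(u^{p^{-k}})$. In particular, the continuation of $\hat y^{(t)}$ is $O(u)$. The identity $\hat y^{(t)}=f$ persists under continuation, and $f\sim f_\omega(\xi)u^\omega$. Hence $\omega\le1$. ∎

### C.4 Proof of Theorem 3

By Thm. 2, the condition $p^k\in\mathbb Z$ is necessary. So let $k=jd$, with $d$ and $N$ as in Sec. C.2. Then $p^k=N^j$ has the parity of $N$.

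*Odd $N$.* Apply Lemma 7 to $U=\operatorname{span}\{1,x_{jd}\}$ for $j=1,2,\dots$ in turn. This gives $x_{jd}\in\mathcal A$ for every $j$.

*Even $N$ and $j\ge2$.* Take $N+1$ distinct knots $a_i$ and a polynomial $g$ of degree at most $N$. Some linear combination of the $\phi_N(x-a_i)$ equals $g$ to the right of the knots and $-g$ to their left. Adding constants where needed, we obtain continuous functions $\sigma,s_+,s_-$ with the following values:

- $\sigma=0$ on $(-\infty,-1]$ and $\sigma=1$ on $[1,\infty)$.
- $s_+=-x$ on $(-\infty,-3]$ and $s_+=x$ on $[-2,\infty)$.
- $s_-=x$ on $(-\infty,2]$ and $s_-=-x$ on $[3,\infty)$.

On all of $\mathbb R$ they satisfy

$$x=\sigma s_++(1-\sigma)s_-. \tag{6}$$

Put $U_0=\operatorname{span}\{1,\sigma,s_+,s_-\}$. Every element of $U_0$ is $O(1+|x|)$, and $s_++C\ge1+|x|$ for large $C$. So $U_0$ has a nonempty open subset of positive functions.

By the first part of Lemma 7, $u(x_d)\in\mathcal A$ for all $u\in U_0$. Suppose this holds at lag $id$. By the second part, $\mathcal A$ contains all products of $N\ge2$ elements of $U_0$ evaluated at $x_{(i+1)d}$. So the same statement holds at lag $(i+1)d$, and (6) gives $x_{(i+1)d}\in\mathcal A$.

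*Even $N$ and $j=1$.* We define spaces of functions on all of $\mathbb R$. Let $\mathcal V_0=\operatorname{span}_{\mathbb R}\{1,x\}$, and let $\mathcal V_i$ be spanned by $1$ and the *real units* $\phi_p(L)$ with $L\in\mathcal V_{i-1}$. Recall of lag $d$ would give $x\in\mathcal V_d$.

We first show that, for $i<d$, an element of $\mathcal V_i$ that vanishes on an interval vanishes on $\mathbb R$. This is clear for $i=0$. Suppose it holds for $i-1$. The identity $\phi_p(L)=c\,\phi_p(L')$ is equivalent to $L=\phi_{1/p}(c)L'$. So real units of depth $i$ that are proportional, or constant, on an interval have the same property on $\mathbb R$.

Write an element of $\mathcal V_i$ as a constant plus a combination of nonconstant, pairwise non-proportional real units. These units keep both properties on every interval. If $i<d$, Lemma 2 shows that they and $1$ are linearly independent on every interval. This completes the induction.

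Now write $x\in\mathcal V_d$ in the same way. Separate the units proportional to some $\phi_N(x+a)$ from the rest. Since $\phi_N(x+a)$ is itself a real unit of depth $d$, none of the remaining units is proportional to $(x+a)^N$ on any interval. (Only real $a$ can occur, as the logarithmic derivative shows.)

On a small interval the separated units are polynomials. By Lemma 2, the remaining units must therefore have zero coefficients. Thus
$$x=c_0+\sum_{i\ge1}c_i\,\phi_N(x+a_i)\quad\text{on }\mathbb R,$$
with distinct $a_i$. The $N$-th derivative of the right side jumps by $2\,N!\,c_i$ at $-a_i$. Hence $c_i=0$ for all $i\ge1$, which is impossible. ∎

## D Proofs of the corollaries

**Proof of Corollary 1.** The vector of the first $t$ inputs has full support, and the output is continuous in it. Almost sure equality is therefore equality on $\mathbb R^t$.

For necessity, let $\theta_k\neq0$ and fix all inputs except $x_k=x$. Theorem 2 gives $p^k\in\mathbb Z$. We also have $x\in\mathcal V_k$, which Sec. C.4 excludes when $k=d$ and $N$ is even. For sufficiency, run the models of Thm. 3 in parallel. ∎

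**Proof of Corollary 2.** A constant coordinate and a chain of $k$ coordinates produce $z=(1+\delta x_k)^{p^k}$ for $0<\delta<1$. The readout $(z-1)/(p^k\delta)$ equals $x_k+O(\delta)$. Taking $\delta=1/(p^kM)$ gives the upper bound.

The worst-case error is continuous in the parameters, so the minimum $\eta(M)$ is attained. It is positive by the last sentence of Thm. 2. The function $M\mapsto1/\eta(M)$ is first-order definable in the real ordered field expanded by the function $s\mapsto s^p$ on $s>0$. By Miller (1994), every real function of one variable definable in this structure is eventually bounded by a power of its argument. This gives the lower bound. ∎
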